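\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Wind field reconstruction across fronts]{Wind field reconstruction across fronts: what incompressibility is worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For smooth velocity fields, a divergence constraint does not change the rate at which the field can be reconstructed from scattered measurements. We show that it does once the field contains a front, and we determine by how much. The fields consist of two smooth air masses separated by an arbitrary interface of bounded area, observed with noise at $N$ random stations. Incompressibility lowers the minimax square error from $(\log N/N)^{1/d}$ to $(\log N/N)^{1/(d-1)}$ in dimension $d\ge3$, and from $(\log N/N)^{1/2}$ to $N^{-4/5}$ in the plane. Allowing a total divergence $\eta$ adds the term $(\eta\log N/N)^{1/d}$. These rates are sharp up to constants, and one penalised least squares model attains them for all $\eta$. The best linear models have error of order $N^{-1/(d+1)}$ with or without the constraint. On a horizontal slice of a three-dimensional flow the gain disappears, but a polynomial gain returns if the slice is impermeable ground.
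\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Wind is measured at few locations and needed at many. Since air flow is close to incompressible, it is common to make up for missing stations by asking the reconstructed field to have little or no divergence. This has been done with matrix-valued kernels \cite{NW,Fus,SDL}, sparse Fourier sums \cite{EKKT} and neural networks \cite{HLT}. Kiessling, Str\"om and Tempone \cite{KST} added a divergence penalty to an adaptive random Fourier features model and tested it on Swedish station data. The penalty made almost no difference. They attributed this to the data lying on a two-dimensional slice, and suggested that a three-dimensional model, or a boundary condition at the ground, might do better. This raises a basic question: how much can incompressibility improve a reconstruction, and which models can collect the improvement?

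For smooth fields the improvement is at most a constant factor. The divergence-free error estimates of \cite{Fus} have the same order as their scalar counterparts, and the usual lower bounds survive when their bumps are replaced by small vortices. Differential constraints are known to speed up regression in other settings \cite{DBBB}, but one equation for $d$ unknown functions appears too weak to do so.

Real wind fields, however, contain fronts. Without a physical constraint, the estimation of functions that jump across an unknown interface is a classical subject \cite{KT,Don,IF}. A Lipschitz interface leads to the square error $N^{-1/d}$, and linear estimators are known to be suboptimal. In an incompressible flow the jump must be tangent to the interface, by the Rankine--Hugoniot condition. The front is then made of streamlines of the jump. The related fact that rough data carried by a smooth flow are cheap to approximate was used for transport equations in \cite{LP}. In our problem the carrying field is unknown and may vanish, there is no initial surface, and the constraint may hold only approximately.

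In this paper we find the minimax rate for such fields, in every dimension and for every size of the divergence. To our knowledge, this is the first proof that a divergence constraint changes the exponent of a reconstruction problem. We assume nothing about the smoothness or topology of the front, and no lower bound on the jump. Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:models} describes the models. The theorems are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}. All proofs are in the Appendix.

\section{Problem formulation}\label{sec:problem}

We work on the torus $\T^d=\R^d/\Z^d$, $d\ge2$, and write $\|\cdot\|$ for the $L^2$ norm. The norm $\|\cdot\|_{C^s}$ is the largest Euclidean length of a partial derivative of order at most $s$. An integer $s\ge7$ and a noise level $\sigma>0$ are fixed throughout. The letters $c,C$ denote positive constants that depend only on $d,s,\sigma$, and $A\asymp B$ means $cB\le A\le CB$.

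\subsection{Wind fields}

A set $E\subset\T^d$ has finite perimeter if the distributional gradient $D1_E$ is a finite measure, and then $\Per E=|D1_E|(\T^d)$; see \cite{AFP}. Let $\W$ be the class of fields
\begin{equation}\label{eq:field}
u=b+w\,1_E,\qquad \|b\|_{C^s}\le1,\quad \|w\|_{C^s}\le1,\quad \Per E\le1,
\end{equation}
where $b,w\colon\T^d\to\R^d$. The two air masses have velocities $b$ and $b+w$. The boundary of $E$ is the \emph{front} and $w$ is the \emph{jump}. All three of $b,w,E$ are unknown.

If $\nabla\cdot b=\nabla\cdot w=0$, then $\nabla\cdot u$ is the measure $w\cdot D1_E$. Its total variation is called the \emph{flux} of $w$ through the front. For a smooth front with normal $\nu$ it equals $\int_{\partial E}|w\cdot\nu|$. For $0\le\eta\le1$ we define
\[
\W_\eta=\{u\text{ as in \eqref{eq:field}}:\ \nabla\cdot b=\nabla\cdot w=0,\ \ |\nabla\cdot u|(\T^d)\le\eta\}.
\]
The fields in $\W_0$ are incompressible. In $\W_1$ the last condition is automatic.

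\subsection{Data}

The data are $\mathcal D=\{(X_n,Y_n)\}_{n=1}^N$, where
\[
Y_n=u(X_n)+\sigma\xi_n .
\]
The stations $X_n$ are uniform on $\T^d$, the $\xi_n$ are standard normal in $\R^d$, and all are independent.

\subsection{Quality of fit}

As in \cite{KST}, a \emph{spatial interpolation model} $f$ turns data $\mathcal D$ into a field $f_{\mathcal D}$. The best quality of fit that can be guaranteed on a class $\mathcal U$ is the minimax square error
\[
\Q_N(\mathcal U)=\inf_f\ \sup_{u\in\mathcal U}\ \Ex\|f_{\mathcal D}-u\|^2 .
\]
It will be compared with the rate
\begin{equation}\label{eq:rate}
r_N(\eta)=\Big(\frac{\eta\log N}{N}\Big)^{1/d}+
\begin{cases}N^{-4/5},&d=2,\\[2pt] (\log N/N)^{1/(d-1)},&d\ge3.\end{cases}
\end{equation}

\section{Models}\label{sec:models}

\subsection{The front model}

Put $\delta_j=2^jr_N(0)$ for $j=0,1,\dots$, stopping at the first $j$ with $\delta_j\ge r_N(1)$. Let $\eta_j$ be the largest $\eta\in[0,1]$ with $r_N(\eta)\le\delta_j$. Let $\mathcal N_j$ be a smallest subset of $\W_{\eta_j}$ that approximates every member of $\W_{\eta_j}$ with square error at most $\delta_j$. The \emph{front model} returns a field $g$ that minimises
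\begin{equation}\label{eq:model}
\frac1N\sum_{n=1}^N|Y_n-g(X_n)|^2+A\delta_j\qquad\text{over all $j$ and all }g\in\mathcal N_j ,
\end{equation}
where $A=A(d,s,\sigma)$ is a large constant. The second term is a divergence penalty, since it increases with the divergence $\eta_j$ allowed to the candidate. The model is an instance of complexity regularisation \cite{Bar}. The main work in this paper is to show that the sets $\mathcal N_j$ are small.

\subsection{Benchmarking models}

A model is \emph{linear} if $f_{\mathcal D}(x)=\sum_nW_n(x)Y_n$, where the $d\times d$ matrices $W_n(x)$ may depend in any way on the station positions. Examples are inverse distance weighting, Kriging with a prescribed covariance, divergence-free kernel methods, and Fourier regression with prescribed frequencies and prescribed quadratic penalties. We write $\Q_N^{\rm lin}$ for the minimax error among linear models.

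A \emph{Fourier model with $K$ terms} returns a sum $\sum_{k=1}^K\beta_ke^{2\pi i\omega_k\cdot x}$ with $\omega_k\in\Z^d$. Both amplitudes and frequencies may depend on the data, as they do in \cite{KST}.

\section{Results}\label{sec:results}

All statements hold for $N\ge C$. The main result is the following.

\begin{theorem}\label{thm:main}
In every dimension $d\ge2$, uniformly in $0\le\eta\le1$,
\[
\Q_N(\W_\eta)\asymp r_N(\eta).
\]
The front model attains this rate for all $\eta$ simultaneously. Without any constraint, $\Q_N(\W)\asymp(\log N/N)^{1/d}$.
\end{theorem}

The benchmarking models miss this gain, even when the field is known up to a translation.

\begin{theorem}\label{thm:linear}
There is a field $u^*\in\W_0$ with the following properties.
\begin{enumerate}[(a)]
\item If $\mathcal U\subset\W$ contains the translates of $u^*$, then $\Q_N^{\rm lin}(\mathcal U)\asymp N^{-1/(d+1)}$. This applies to $\W$ and to every $\W_\eta$.
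\item Every Fourier sum with $K\ge1$ terms has square distance at least $cK^{-1/d}$ from $u^*$.
\end{enumerate}
\end{theorem}

Lastly, we place the stations on a plane in a three-dimensional flow. Let $u=b+w1_E\in\W_0$ on $\T^3$, let $\Pi=\{x_3=0\}$, and let $E^0$ be the trace of $E$ on $\Pi$ from above. The \emph{slice} of $u$ is the planar field $b^h+w^h1_{E^0}$, where $h$ denotes the horizontal components on $\Pi$. Let $\mathcal S$ be the class of slices with $\Per E^0\le1$. Let $\mathcal G\subset\mathcal S$ consist of those for which $\Pi$ is impermeable ground, meaning $b_3=w_3=0$ on $\Pi$. Stations, measurements and errors now refer to the slice.

\begin{theorem}\label{thm:slice}
\leavevmode
\begin{enumerate}[(a)]
\item $\Q_N(\mathcal S)\asymp(\log N/N)^{1/2}$, the rate for unconstrained planar fields.
\item $cN^{-4/5}\le\Q_N(\mathcal G)\le C(\log N/N)^{3/4}$.
\end{enumerate}
\end{theorem}

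\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Models and fields & $d=2$ & $d=3$ & $d\ge3$\\
\hline
Linear models, on $\W$ or $\W_0$ & $1/3$ & $1/4$ & $1/(d+1)$\\
All models, no constraint & $1/2$ & $1/3$ & $1/d$\\
\textbf{All models, incompressible} & $\mathbf{4/5}$ & $\mathbf{1/2}$ & $1/(d-1)$\\
\hline
\end{tabular}
\medskip
\caption{The exponent $\alpha$ in the best square error $N^{-\alpha}$, logarithms omitted.}
\end{table}

\section{Discussion}\label{sec:discussion}

For $d\ge3$, incompressibility removes exactly one dimension from the problem. A three-dimensional incompressible field can be recovered from stations in the volume at the rate of an unconstrained planar field. The reason is that a front made of streamlines is locally determined by one cross-section. This part of the proof uses only the flux through the front. In particular, for $d\ge3$ the rate $r_N(0)$ holds on the larger class of all $u\in\W$ for which the penalty $\|\nabla\cdot u\|^2$ of \cite{KST} is finite.

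In the plane the same reasoning suggests a rate near $1/N$, and this is false however smooth the air masses are. The obstruction is the centre of a vortex. Within distance $r$ of it, a front of unit length can form about $1/r$ concentric rings. Each ring carries square mass of order $r^5$, so the rings cannot be resolved when $r=N^{-1/5}$, and together they contribute the error $r^4$. The upper bound in Theorem~\ref{thm:main} shows that no arrangement of stagnation points, degenerate or not, is worse. To reach square error $\delta$ in the plane, a linear model thus needs about $\delta^{-3}$ stations. The best model needs about $\delta^{-2}\log(1/\delta)$ without the constraint and $\delta^{-5/4}$ with it.

Theorems~\ref{thm:linear} and~\ref{thm:slice} give two separate obstacles to a gain in an experiment like that of \cite{KST}. One is the slice, as its authors suspected. The other is the model: a Fourier sum with $O(N)$ terms cannot improve on the unconstrained exponent, even for an exactly incompressible flow. Their suggestions to use altitude or a ground condition both yield polynomial gains, provided the model can represent the front. These statements are asymptotic and do not predict the error on a particular station network.

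Some limitations remain. The front model searches a finite but very large set, and we do not give an efficient algorithm. The assumption $s\ge7$ has not been optimised, and lateral boundaries are not treated. The exponent in Theorem~\ref{thm:slice}(b) is only located between $3/4$ and $4/5$. The restriction to two air masses also matters. With four constant velocities one can build arbitrarily small incompressible triangular vortices in the plane, and Lemma~\ref{lem:fano} then gives a lower bound with exponent $1/2$ again.

\section{Conclusion}

For two air masses separated by a front, the value of a divergence constraint is given, up to constants, by the rate \eqref{eq:rate}. It is a power of the number of stations in every dimension. The constraint helps by restricting the shape of the front, and linear interpolation cannot turn this into a better rate.

\section{Appendix}

For a vector field $v$ and $0<\theta\le2$, define
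\[
\mathcal E(v,\theta)=\{E:\ \Per E\le1,\ |v\cdot D1_E|(\T^d)\le\theta\},\qquad \mu_v(F)=\int_F|v|^2 .
\]
We use $\mu_v(E\sd E')$ as the distance between two sets. Let $H(v,\theta,\delta)$ be the logarithm of the least number of families of diameter at most $\delta$ that cover $\mathcal E(v,\theta)$. The next two subsections bound $H$ for $0<\delta\le1/2$. The bounds change by a constant factor when $\delta$ does. It is therefore enough to produce families of diameter $C\delta$, for small $\delta$.

\subsection{Counting fronts in any dimension}

\begin{proposition}\label{prop:tubes}
If $\|v\|_{C^1}\le1$, then $H(v,\theta,\delta)\le CM(\delta)\log(1/\delta)$, where
\[
M(\delta)=\delta^{2-d}+\theta\delta^{1-d}+\delta^{(1-d)/3}.
\]
\end{proposition}

\begin{proof}
For $0<\delta\le1$ put $a(x)=\max(|v(x)|,\delta^{1/3})$ and $m_\delta(F)=\int_Fa^2$. For an open set $R$ put
\[
\osc_RE=\min(|R\cap E|,|R\setminus E|)=\min_{t\in\R}\int_R|1_E-t| .
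\]

\emph{Step 1: cells.} We construct a family $\mathcal R_\delta$ of open cells, depending only on $v,\theta,\delta$, that covers almost all of $\T^d$ with overlap at most $C$. Each cell $R$ comes with a number $a_R$ such that $a\asymp a_R$ on $R$ and, for all $E$,
\begin{align}
a_R^2\osc_RE&\le C\delta\big(|D1_E|(R)+\theta^{-1}|v\cdot D1_E|(R)\big),\label{eq:poincare}\\
a_R^2|R|&\ge c\,\delta/M(\delta).\label{eq:mass}
\end{align}

Fix a small constant $c_0$. The function $a$ is Lipschitz. By the Vitali covering lemma there are points $z_j$, with $a_j=a(z_j)$, such that the balls $B(z_j,c_0a_j/2)$ cover $\T^d$ and the balls $B(z_j,2\sqrt d\,c_0a_j)$ have bounded overlap. On the larger ball, $a\asymp a_j$. Every cell built from $z_j$ will have $a_R=a_j$.

If $|v(z_j)|<\delta^{1/3}$, take the smaller ball as a cell. Here $a_j^3=\delta$, so \eqref{eq:poincare} is the Poincar\'e inequality, and $\delta/(a_j^2|R|)\asymp\delta^{(1-d)/3}$.

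Otherwise $a_j=|v(z_j)|$. Let $\phi_t$ be the flow of $v$ and let $I$ be a linear isometry from $\R^{d-1}$ onto $v(z_j)^\perp$. Define
\[
\Phi(t,y)=\phi_t(z_j+a_jIy),\qquad (t,y)\in(-c_0,c_0)^d .
\]
Gronwall's inequality gives $|\Phi-z_j|\le Cc_0a_j$, and
\[
\partial_t\Phi=v\circ\Phi=v(z_j)+O(c_0a_j),\qquad D_y\Phi=a_jI+O(c_0a_j).
\]
For small $c_0$, the matrix $a_j^{-1}D\Phi$ is within $1/2$ of a fixed orthogonal matrix. Hence $\Phi$ is a diffeomorphism whose image contains the smaller ball and lies in the larger one.

Put $\tau=\min(1,\delta/(\theta a_j^2))$. Cut the $t$-interval into $\lceil1/\tau\rceil$ equal parts and each $y$-interval into $\lceil a_j^3/\delta\rceil$ equal parts. The cells are the images of the resulting boxes. On a box with sides $\ell_i$, the $L^1$ distance of a function $g$ from its mean is at most $\sum_i\ell_i\int|\partial_ig|$. Applying this to $g=1_E\circ\Phi$ and changing variables gives
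\[
\osc_RE\le C\tau\,|v\cdot D1_E|(R)+C\delta a_j^{-2}|D1_E|(R),
\]
which implies \eqref{eq:poincare}. Also $|R|\asymp a_j^d\tau(\delta/a_j^3)^{d-1}$, so
\[
\frac{\delta}{a_j^2|R|}\le Ca_j^{2d-5}\delta^{2-d}+C\theta a_j^{2d-3}\delta^{1-d}.
\]
Each term is monotone in $a_j\in[\delta^{1/3},1]$. Evaluating at the endpoints gives \eqref{eq:mass}.

By \eqref{eq:mass} and bounded overlap there are at most $C\delta^{-d}$ cells. By \eqref{eq:poincare},
\begin{equation}\label{eq:sumosc}
\sum_{R\in\mathcal R_\delta}a_R^2\osc_RE\le C\delta\qquad\text{for }E\in\mathcal E(v,\theta).
\end{equation}

\emph{Step 2: signatures.} The $\delta$-signature of $E\in\mathcal E(v,\theta)$ records, for each $R\in\mathcal R_\delta$, whether $|E\cap R|>|R|/2$. If two sets have the same $\delta$-signature, then \eqref{eq:sumosc} gives
\[
\mu_v(E\sd E')\le m_\delta(E\sd E')\le C\delta .
\]
It remains to bound the number $n(\delta)$ of signatures that occur.

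Suppose that $E,E'$ have the same $2\delta$-signature. Then $m_\delta(E\sd E')\le m_{2\delta}(E\sd E')\le C\delta$. At a cell where their $\delta$-signatures differ,
\[
|R|\le\osc_RE+\osc_RE'+|R\cap(E\sd E')| .
\]
Multiply by $a_R^2$ and sum over these cells. The right side is at most $C\delta$, so by \eqref{eq:mass} there are at most $CM(\delta)$ such cells. Therefore
\[
n(\delta)\le n(2\delta)\,(C\delta^{-d})^{CM(\delta)},
\]
while $n(\delta)\le C$ for $1/2<\delta\le1$. Take logarithms and iterate. The resulting sums are geometric, because for $d=2$ the term $\delta^{2-d}=1$ is dominated by $\delta^{-1/3}$.
\end{proof}

For $d\ge3$ the last term of $M(\delta)$ is dominated by the first. For $d=2$ it is too large for Theorem~\ref{thm:main}, and the zeros of $v$ need a finer treatment.

\subsection{Counting fronts in the plane}

In this subsection $d=2$, $\nabla\cdot v=0$ and $\|v\|_{C^7}\le1$. Lift $v$ to $\R^2$ and write $v=(-\partial_2\Psi,\partial_1\Psi)$. The derivatives of $\Psi$ of orders $1$ to $8$ are bounded. The flux of $v$ through a curve is the total variation of $\Psi$ along it.

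A \emph{hill} is a bounded open set $G\subset\R^2$ whose \emph{height} $\max_{\overline G}\Psi-\max_{\partial G}\Psi$ is positive. A \emph{summit} is a maximum point of $\Psi$ in $G$.

The first lemma follows Yomdin's method of comparison with Taylor polynomials \cite{Yom}. It uses three standard facts \cite{YC}. A planar set described by a bounded number of polynomial equations and inequalities of bounded degree has a bounded number of components. An algebraic curve of bounded degree has length at most $C\rho$ in a disc of radius $\rho$. A polynomial has finitely many critical values, both on the plane and on a circle.

\begin{lemma}\label{lem:local}
Let $B$ be a closed disc of radius $\rho\le1$, and let $h\ge\rho^8$.
\begin{enumerate}[(a)]
\item For each $t$, the set $\{x\in B:|\Psi-t|\le h\}$ lies in a compact set $T\subset B$ such that $\int_T|v|\le C\rho h$ and $\R^2\setminus T$ has at most $C$ components.
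\item A family of disjoint hills of height at least $h$ with summits in $B$ has at most $C$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Taylor polynomial $P$ of degree $7$ at the centre satisfies $|\Psi-P|\le C\rho^8$ and $|\nabla\Psi-\nabla P|\le C\rho^7$ on $B$. Take $T=\{x\in B:|P-t|\le Ch\}$. Its complement has boundedly many components. The coarea formula and the length bound give $\int_T|\nabla P|\le C\rho h$. The remainder contributes at most $C\rho^9\le C\rho h$.

(b) Cover $B$ by at most $C$ smaller closed discs $B'$, on each of which a polynomial $P$ of degree at most $7$ satisfies $|\Psi-P|<h/2$. Let $Z$ consist of the critical points of $P$ in $B'$ and those of $P|_{\partial B'}$. It has at most $C$ components, and $P$ is constant on each.

Let $G$ be a hill of height at least $h$ with a summit $x_0\in B'$. Then $P<P(x_0)$ on $\partial G\cap B'$. A maximum point of $P$ on $\overline G\cap B'$ therefore lies in $G$, and hence in $Z$. Its component in $Z$ cannot meet $\partial G$, so it lies in $G$. Disjoint hills thus contain different components.
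\end{proof}

Let $S=[-1,2]^2$. Covering $S$ by discs of radius $\min(1,h^{1/8})$, we see that for $h\le C$,
\begin{equation}\label{eq:hills}
\text{at most $Ch^{-1/4}$ disjoint hills of height $\ge h$ have summits in $S$.}
\end{equation}

The next lemma says that, up to a constant, $\Psi$ has no more small superlevel components than the single vortex $-|x|^2$ has.

\begin{lemma}\label{lem:rings}
Let $0<\rho\le1$ and $h>0$. Consider the components of the sets $\{\Psi>t\}$, $t\in h\Z$, that lie in $S$, have diameter at most $\rho$ and have height at least $h$. There are at most $C\rho^2/h$ of them.
\end{lemma}

\begin{proof}
We first show that a family of disjoint hills in $S$, of diameter at most $\rho$ and height at least $\lambda\rho^2$, has at most $C\lambda^{-3/4}$ members, and is empty unless $\lambda\le C$.

Let $G$ be such a hill, with summit $x_0$. The function $\Psi+\frac\lambda2|x-x_0|^2$ is smaller on $\partial G$ than at $x_0$, so it has an interior maximum $y\in G$. There $D^2\Psi(y)\le-\lambda\,\mathrm{Id}$, which forces $\lambda\le C$. Let $c_1$ be a small constant. If $\rho>c_1\lambda$, the heights are at least $c_1^2\lambda^3$, and \eqref{eq:hills} gives the claim.

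If $\rho\le c_1\lambda$, then $D^2\Psi\le-\frac\lambda2\mathrm{Id}$ on $B(x_0,2c_1\lambda)$, because $D^2\Psi$ is Lipschitz. So $x_0$ is the only critical point in this disc. The discs $B(x_0,c_1\lambda)$ belonging to different hills are therefore disjoint. Each is itself a hill of height at least $c_1^2\lambda^3/4$ with summit $x_0$, and \eqref{eq:hills} again gives the claim.

Two distinct components in the lemma are either disjoint or nested. In the nested case their heights differ by at least $h$. Hence those with height in $[jh,(j+1)h)$ are disjoint. Applying the claim with $\lambda=jh/\rho^2$ bounds the total number by
\[
\sum_{1\le j\le C\rho^2/h}C\Big(\frac{\rho^2}{jh}\Big)^{3/4}\le C\rho^2/h.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:plane}
In the setting of this subsection,
\[
H(v,\theta,\delta)\le C\delta^{-1/4}+C\theta\delta^{-1}\log(1/\delta).
\]
\end{proposition}

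\begin{proof}
\emph{Step 1: smooth fronts.} Let $g$ be a mollification of $1_E$ at scale $\varepsilon$. Then $\int|\nabla g|\le1$. Since $v$ is Lipschitz, $\int|v\cdot\nabla g|\le\theta+C\varepsilon\le2\theta$ for small $\varepsilon$. By the coarea formula and Sard's theorem, there is a regular value $t\in(1/4,3/4)$ for which $\{g=t\}$ has length at most $7$ and flux at most $7\theta$. Moreover $|E\sd\{g>t\}|\le4\|g-1_E\|_{L^1}\le\delta$ for small $\varepsilon$. It thus suffices to cover the sets $E$ bounded by finitely many disjoint smooth closed curves of total length at most $7$ and total flux at most $7\theta$.

Put $L=\delta^{-1/8}+\theta/\delta$, so that $L\le3/\delta$. Define the \emph{cost} of a curve as
\[
L\cdot\text{length}+\delta^{-1}\cdot\text{flux}.
\]
The total cost of $\partial E$ is at most $14L$. Call a component of $\partial E$ \emph{major} if its cost is at least $1$, and \emph{minor} otherwise. A minor curve has length less than $\delta^{1/8}$, so it bounds a small Jordan domain. If $D_1,\dots,D_k$ are these domains, then up to null sets
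\[
E=E^*\sd(D_1\sd\cdots\sd D_k),
\]
where $E^*$ is bounded by the major curves. We cover the two parts separately.

\emph{Step 2: major curves.} Orient them as the boundary of $E^*$, and cut them into at most $28L$ arcs of cost at most $1$. Join each cut point by a segment to a nearest point of the grid $\lceil1/\delta\rceil^{-1}\Z^2$, and extend both adjacent arcs along this segment. Lift each extended arc so that it starts in $[0,1)^2$.

The result is a path from a grid point $p$ to a grid point $q$. It stays within distance $C/L\le C\delta^{1/8}$ of $p$, and $|\Psi-\Psi(p)|\le C\delta$ along it. By Lemma~\ref{lem:local}(a) it lies in a compact set $T_p$, which does not depend on $E$, with $\mu_v(T_p)\le C\delta/L$.

Call two paths from $p$ to $q$ in $T_p$ equivalent if the loop formed by one and the reverse of the other has even winding number at every point outside $T_p$. Winding numbers are additive, and are constant on each component of $\R^2\setminus T_p$. So there are at most $C$ equivalence classes. Record $p$, $q$ and the class for each arc. The number of possible lists is at most $\exp(CL\log(1/\delta))$.

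Suppose that $E^*$ and $F^*$ produce the same list. Let $\chi$ be the sum of the winding number functions of the loops formed by corresponding paths, periodised to the torus. The distributional gradient of a winding number is the tangent measure of the loop, rotated by a right angle. Each added segment is traversed once in each direction and cancels. Hence $D\chi=D1_{E^*}-D1_{F^*}$, and $1_{E^*}-1_{F^*}-\chi$ is constant.

Outside the projections of the listed sets $T_p$, the function $\chi$ is even. There $F^*$ agrees almost everywhere with $E^*$, or almost everywhere with its complement. The listed sets have total $\mu_v$-measure at most $C\delta$. Each list therefore accounts for at most two families of diameter $C\delta$. The contribution to $H$ is at most $CL\log(1/\delta)$, which is within the stated bound.

\emph{Step 3: minor curves.} Lift a domain $D=D_i$ so that it meets $[0,1]^2$. Let $\rho$ be the power of two for which the length of $\partial D$ lies in $(\rho/2,\rho]$. Then $\rho^8\le256\delta$, and $D$ has diameter at most $\rho$. The numbers $\rho$ of all the domains sum to at most $14$. If $t$ is a value of $\Psi$ on $\partial D$, then $|\Psi-t|\le\delta$ on $\partial D$.

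If $v$ has no zero in $D$, then $\Psi$ has no interior extremum, so $|\Psi-t|\le\delta$ on $D$. Lemma~\ref{lem:local}(a) with $h=256\delta$ gives $\mu_v(D)\le C\rho\delta$. We discard $D$.

If $v$ has a zero in $D$, then $|v|\le C\rho$ on $D$. Put $h=\delta/\rho$, which exceeds $256\delta$ for small $\delta$. Let $\mathcal H_\rho$ be the union of the collections in Lemma~\ref{lem:rings} for $\Psi$ and for $-\Psi$. It does not depend on $E$, and
\begin{equation}\label{eq:dictionary}
|\mathcal H_\rho|\le C\rho^3/\delta .
\end{equation}
Choose $t_+\in h\Z\cap(t+h,t+2h]$. Each component of $\{\Psi>t_+\}$ that meets $D$ lies in $D$. Select those of height at least $h$. They belong to $\mathcal H_\rho$, and by Lemma~\ref{lem:local}(b) there are at most $C$ of them. Make the corresponding selection for $-\Psi$. The selected sets are disjoint, and on the rest of $D$ we have $|\Psi-t|\le3h$. By Lemma~\ref{lem:local}(a), the rest has $\mu_v$-measure at most $C\rho\cdot\rho h=C\rho\delta$. We replace $D$ by the selected sets.

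The errors sum to at most $C\delta$. There are at most $14/\rho$ domains with a given $\rho$, and a set selected twice cancels in a symmetric difference. Thus $D_1\sd\cdots\sd D_k$ is determined up to distance $C\delta$ by a choice, for each dyadic $\rho$, of a subset of $\mathcal H_\rho$ with at most $C/\rho$ elements.

A set of size $n$ has at most $\min\{2^n,(e+en/m)^m\}$ subsets of size at most $m$. By \eqref{eq:dictionary}, the logarithm of the number of choices is at most
\[
C\sum_{\rho\le\delta^{1/4}}\frac{\rho^3}{\delta}+C\sum_{\rho>\delta^{1/4}}\frac1\rho\Big(1+\log\frac{\rho^4}{\delta}\Big)\le C\delta^{-1/4},
\]
where both sums run over powers of two.
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm:main}}

Let $H(\mathcal U,\delta)$ be the logarithm of the size of a smallest subset of $\mathcal U$ that approximates every member with square error at most $\delta$.

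\begin{proposition}\label{prop:entropy}
Let $0<\delta\le1/2$ and $\Lambda=\log(1/\delta)$.
\begin{enumerate}[(a)]
\item If $d\ge3$, then $H(\W_\eta,\delta)\le C(\delta^{2-d}+\eta\delta^{1-d})\Lambda$.
\item If $d=2$, then $H(\W_\eta,\delta)\le C(\delta^{-1/4}+\eta\delta^{-1}\Lambda)$.
\item $H(\W,\delta)\le C\delta^{1-d}\Lambda$.
\item If $d=2$ and $\mathcal U$ is the class of fields \eqref{eq:field} with $w\cdot D1_E=0$, then $H(\mathcal U,\delta)\le C\delta^{-1/3}\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Any subset of the unit ball of $C^s$ has an $\varepsilon$-net in the supremum norm, made of its own elements, of size at most $\exp(C\varepsilon^{-d/s})$ \cite{KoT}. Take such nets for the admissible $b$ and $w$. Let $v$ be a net element within $\varepsilon$ of $w$. If the flux of $w$ through the front is at most $\eta$, then $E\in\mathcal E(v,\eta+\varepsilon)$. Here we read $\eta=1$ in (c) and $\eta=0$ in (d).

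Two fields with the same net elements satisfy
\[
\|u-u'\|^2\le C\varepsilon^2+C\mu_v(E\sd E').
\]
So for $\varepsilon^2\le\delta$ the class splits into families of square diameter $C\delta$, and the logarithm of their number is at most
\[
C\varepsilon^{-d/s}+\max_vH(v,\eta+\varepsilon,\delta).
\]
For (a), (c) and (d), use Proposition~\ref{prop:tubes} with $\varepsilon=\delta$, $\delta^{1/2}$ and $\delta^{2/3}$ respectively. For (b), $v$ is divergence-free, and we use Proposition~\ref{prop:plane} with $\varepsilon=\delta^{7/8}$. Since $s\ge7$, the term $\varepsilon^{-d/s}$ is within the stated bound in each case.
\end{proof}

We now analyse \eqref{eq:model} by the standard argument for complexity penalties. Since $\delta_j\ge r_N(\eta_j)\ge1/N$, Proposition~\ref{prop:entropy} gives $\log|\mathcal N_j|\le CN\delta_j$. For a candidate $g$ put
\[
Z(g)=\sum_{n=1}^N\big(|Y_n-g(X_n)|^2-|Y_n-u(X_n)|^2\big),
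\]
so that $\Ex Z(g)=N\|g-u\|^2$. Let $\lambda=1/(4\sigma^2)$. Integrating out the noise and using $|g-u|\le4$ gives
\[
\Ex e^{-\lambda Z(g)}=\Big(\int e^{-|g-u|^2/(8\sigma^2)}\Big)^N\le e^{-cN\|g-u\|^2}.
\]
As $N\delta_j\ge2^j$, a large enough $A$ ensures that
\[
\Ex\sum_j\sum_{g\in\mathcal N_j}\exp\Big(cN\|g-u\|^2-\lambda\big(Z(g)+AN\delta_j\big)\Big)\le\sum_je^{(C-\lambda A)N\delta_j}\le1 .
\]
Keep only the term selected by the model and apply Jensen's inequality. The selected term minimises $Z(g)+AN\delta_j$, so
\[
c\,\Ex\|f_{\mathcal D}-u\|^2\le\lambda\min_j\min_{g\in\mathcal N_j}\big(\|g-u\|^2+A\delta_j\big).
\]
If $u\in\W_\eta$, take the least $j$ with $\delta_j\ge r_N(\eta)$. Then $\eta\le\eta_j$ and $\delta_j\le2r_N(\eta)$, so the error is at most $Cr_N(\eta)$.

The same argument with a single net shows, for $\mathcal U\subset\W$, that
\begin{equation}\label{eq:net}
\Q_N(\mathcal U)\le C\big(\delta+H(\mathcal U,\delta)/N\big).
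\end{equation}
With Proposition~\ref{prop:entropy}(c), this gives $\Q_N(\W)\le C(\log N/N)^{1/d}$.

\subsection{The lower bounds in Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:fano}
Let $g_1,\dots,g_n$ be fields carried by disjoint sets, with $\|g_i\|^2\asymp\kappa$. Let $1\le m\le n/4$, with $m\log(n/m)$ sufficiently large. Suppose that $\mathcal U$ contains $t\sum_{i\in J}g_i$ whenever $|J|=m$ and $0<t\le1$. If $N\kappa\le C\log(n/m)$, then $\Q_N(\mathcal U)\ge cm\kappa$.
\end{lemma}

\begin{proof}
There is a family $\mathcal J$ of $m$-element subsets with $\log|\mathcal J|\ge cm\log(n/m)$ and with pairwise symmetric differences of size at least $m/2$ \cite[Lemma~4.10]{Mas}. The corresponding fields have pairwise square distances $\asymp t^2m\kappa$. The Kullback--Leibler divergence between two data distributions is $N\|u-u'\|^2/(2\sigma^2)$. For a small constant $t$ it is at most $\frac1{20}\log|\mathcal J|$. By Fano's inequality \cite[Chapter~2]{Tsy}, every test between these fields errs with probability at least $c$ for one of them. Applying this to the test that picks the field nearest to $f_{\mathcal D}$ proves the claim.
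\end{proof}

\emph{Boxes.} For integers $1\le p\le q$, cut $\T^d$ into $n=pq^{d-1}$ boxes $F_i$, of length $1/p$ in the direction $e_1$ and $1/q$ in the other directions. Put
\[
g_i=e_11_{F_i},\qquad \kappa=1/n,\qquad m=\lfloor pq^{d-2}/(4d)\rfloor .
\]
Each box has perimeter at most $2d\,p^{-1}q^{2-d}$ and flux at most $2q^{1-d}$. A union of $m$ boxes therefore has perimeter at most $1/2$ and flux at most $p/q$. If $p=1$, the boxes are closed tubes and the flux is zero. When $m\ge1$, $q$ is large and $N/n\le C\log q$, Lemma~\ref{lem:fano} gives the lower bound $cm/n\ge c/q$.

For $d\ge3$, take $p=1$ and $q=\lceil(N/\log N)^{1/(d-1)}\rceil$. This gives $\Q_N(\W_0)\ge c\,r_N(0)$.

Next let $d\ge2$ and suppose that $(\eta\log N/N)^{1/d}\ge r_N(0)$. Take
\[
q=\big\lceil(N/(\eta\log N))^{1/d}\big\rceil,\qquad p=\lfloor\eta q\rfloor .
\]
The assumption gives $\eta q\ge1$ if $d\ge3$, and $\eta q\ge N^{1/5}/\log N$ if $d=2$. Hence $m\ge1$ and $n\asymp N/\log N$. Also $\log q\ge c\log N$, and the flux is at most $\eta$. So $\Q_N(\W_\eta)\ge c(\eta\log N/N)^{1/d}$. The case $\eta=1$ gives the lower bound for $\W$.

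\emph{Rings.} Let $d=2$. Take $w=c_2\zeta(|x|)(-x_2,x_1)$, where $\zeta$ is a smooth cutoff equal to $1$ on $[0,1/8]$ and to $0$ beyond $1/4$, and $c_2>0$ makes $\|w\|_{C^s}\le1$. This field is divergence-free and tangent to every circle centred at the origin.

Put $r=N^{-1/5}$, $m=\lfloor1/(8\pi r)\rfloor$ and $n=4m$. Cut $\{r<|x|<2r\}$ into $n$ concentric rings $F_i$ of equal width, and put $g_i=w1_{F_i}$. A union of $m$ rings has perimeter at most $1$ and flux zero. Since $\|g_i\|^2\asymp r^5=1/N$, Lemma~\ref{lem:fano} gives $\Q_N(\W_0)\ge cN^{-4/5}$.

As $\W_0\subset\W_\eta$, these bounds together give $\Q_N(\W_\eta)\ge c\,r_N(\eta)$ for all $\eta$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $u^*=w1_B$, where $B=B(0,1/8)$ and $w=c_2\zeta(|x|)(-x_2,x_1,0,\dots,0)$. This rigidly rotating ball belongs to $\W_0$. Write its Fourier series as $u^*=\sum_\omega\alpha_\omega\varphi_\omega$, where $\alpha_\omega\ge0$ and $\varphi_\omega$ is a complex unit vector times $e^{2\pi i\omega\cdot x}$. We claim that for $\omega\ne0$ and $R\ge1$,
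\begin{equation}\label{eq:fourier}
\alpha_\omega^2\le C|\omega|^{-d-1},\qquad \sum_{|\omega|>R}\alpha_\omega^2\ge c/R .
\end{equation}
The first bound is the classical Bessel function decay of the Fourier transform of $1_B$ and of its first derivatives. For the second, the jump near $e_1/8$ and the first bound give, for small $h$,
\[
ch\le\|u^*(\cdot+he_1)-u^*\|^2\le Ch^2R+4\sum_{|\omega|>R}\alpha_\omega^2 .
\]
Taking $h$ to be a small multiple of $1/R$ proves \eqref{eq:fourier}.

(a) Consider a linear model with finite error. Let $Tu=\Ex f_{\mathcal D}$ be its mean output. The operator $T$ has kernel $\sum_n\Ex[W_n(x)\mid X_n=y]$. By Cauchy--Schwarz, its Hilbert--Schmidt norm satisfies $\|T\|_{HS}^2\le N\sum_n\Ex\|W_n\|^2$, with the Frobenius norm on matrices. Integrating out the noise and then applying Jensen's inequality gives
\[
\Ex\|f_{\mathcal D}-u\|^2\ge\|Tu-u\|^2+\frac{\sigma^2}N\|T\|_{HS}^2 .
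\]
Average over the translates of $u^*$. The cross terms between frequencies vanish, so the average is at least
\[
\sum_\omega\Big(\alpha_\omega^2\|T\varphi_\omega-\varphi_\omega\|^2+\frac{\sigma^2}N\|T\varphi_\omega\|^2\Big)\ge\frac12\sum_\omega\min\Big(\alpha_\omega^2,\frac{\sigma^2}N\Big).
\]
By \eqref{eq:fourier} with $R=CN^{1/(d+1)}$, this is at least $cN^{-1/(d+1)}$.

For the upper bound, take $f_{\mathcal D}(x)=(Nh^d)^{-1}\sum_nY_n1\{X_n\in x+[0,h]^d\}$. Its integrated variance is at most $C/(Nh^d)$. Its square bias is at most $Ch$, because $\|u(\cdot+y)-u\|^2\le C|y|$ on $\W$. Choose $h=N^{-1/(d+1)}$.

(b) By \eqref{eq:fourier}, a sum of $K$ terms leaves a square error of at least $c/R-CKR^{-d-1}$. Choose $R$ to be a large multiple of $K^{1/d}$.\qed

\subsection{Proof of Theorem~\ref{thm:slice}}

(a) The class $\mathcal S$ lies in the planar class $\W$, which gives the upper bound. Conversely, let $F\subset\T^2$ be a finite union of boxes with perimeter at most $1/2$, and let $0<t\le1$. Put
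\[
b=0,\qquad w=\tfrac t2(e_1+e_3),\qquad E=\{x:(x_1-x_3,x_2)\in F\}.
\]
Then $\Per E\le\sqrt2\Per F\le1$ and $w\cdot D1_E=0$. The slice is $\frac t2e_11_F$. So $\mathcal S$ contains, up to the factor $1/2$, the box fields used above for $d=2$ and $\eta=1$. The same lower bound follows.

(b) A planar field in $\W_0$ extends to $\T^3$ independently of $x_3$, with zero vertical velocity. Hence $\mathcal G$ contains the planar class $\W_0$, and the lower bound follows from Theorem~\ref{thm:main}.

For the upper bound, let $\phi_t$ be the flow of the three-dimensional jump $w$. The equation $w\cdot D1_E=0$ says that $1_E\circ\phi_t=1_E$ almost everywhere. Since $w_3=0$ on $\Pi$, the diffeomorphism $\phi_t$ preserves $\Pi$ and each of its sides, and it restricts to the flow of $w^h$.

Up to a null set, $E^0$ consists of the points of $\Pi$ at which $E$ has density one in upper half-balls \cite[Chapter~3]{AFP}. This property is preserved by $\phi_t$. So $1_{E^0}$ is invariant under the flow of $w^h$, and differentiating at $t=0$ gives $w^h\cdot D1_{E^0}=0$. Thus $\mathcal G$ lies in the class of Proposition~\ref{prop:entropy}(d). Now apply \eqref{eq:net} with $\delta=(\log N/N)^{3/4}$.\qed

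\end{document}
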